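# Generalization Bounds for Compositional Tree Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree learner is compositional if it builds each subtree from the examples that reach it. We show that this property alone gives error bounds that are false for general learners: each part of the tree may use the other parts as a free dictionary. In particular, a predicate that occurs in two branches need not be charged its code length, however rich the predicate class. We determine the worst-case over-fitting of such trees, including the leading constant, and prove a converse for bounds on individual leaves.

## 1 Introduction

A tree fitted to a sample usually looks better on that sample than it is. The classical remedy is to charge for every bit of its description. For a sample of size $m$, with probability at least $1-\delta$, every tree $T$ with code length $|T|$ satisfies the following [McA98].

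$$\epsilon(T)-\hat\epsilon(T)\le\sqrt{\frac{(\ln2)|T|+\ln(1/\delta)}{2m}}\tag{1}$$

Mansour and McAllester [MM00] refined (1) by cutting the tree along a "root fragment" and charging each piece against the examples that reach it. The pieces can then be optimized separately, and they offer this as a justification of compositional algorithms. Their bound, however, holds for all trees, whatever algorithm built them. Here we ask the reverse question. *If we know only that a tree was built compositionally, can we certify more about it?*

The uniform bounds for trees cannot make this distinction. They include the margin bound of Golea et al. [GBLM97], the spatially adaptive penalty of Scott and Nowak [SN06], the growth function bounds of Leboeuf et al. [LLM20], and the localized bounds of Xu et al. [XGT26]. Each pays for the class from which the predicates are drawn. With $N$ features, one can at best hope in general to pay about $\ln N$ once for each distinct feature used, as in [ST14].

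Self-bounding algorithms [Fre98] and microchoice bounds [LB99] do use the learner. They require control of the set of choices that a particular algorithm might make at each step. We assume nothing about those choices.

The closest idea to ours is the data-dependent prior [APS06], especially in the form of Mhammedi et al. [MGG19], where each half of the sample supplies a prior for the other half. There the halves are fixed in advance and extra predictors are trained on them. We use the nested, data-dependent splits of the tree itself, and the subtrees that are already there.

To see the idea, consider a tree $\mathtt{IF}(B,U,U')$. Once $B$ is fixed, a compositional learner computes $U'$ without seeing the examples on which $U$ is evaluated. So $U$ may be described given $U'$, and at the same time $U'$ may be described given $U$. An ordinary code cannot take both savings, since its decoder would have nowhere to start. For a tree with $s$ leaves and $k$ distinct predicates we obtain

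$$\epsilon(T)-\hat\epsilon(T)=O\left(\sqrt{\frac{|B|+b_1+s\ln(2k)+\ln(1/\delta)}{m}}\right),\tag{2}$$

where $b_1$ is the total code length of the predicates that occur in only one of $U$ and $U'$. If every feature used below the root occurs on both sides, the usual term $k\ln N$ becomes $\ln N$. An entire replicated subtree, traditionally regarded as a defect of decision trees [PH90], can cost only a constant.

Our main theorem, stated in Section 3 and proved in Section 4, applies this idea at all depths at once through what we call a *cross code*. Section 5 treats predicates whose copies may lie anywhere. Suppose that the tree has $s$ leaves and depth $d$, and that the unrepeated predicates on each path have total code length at most $b$. Over a wide range of parameters, the worst case of $\epsilon(T)-\hat\epsilon(T)$ is

$$(1+o(1))\sqrt{\frac{s\,\bigl(b\ln2+d\ln s+\ln(1/\delta)\bigr)}{4m}}.\tag{3}$$

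For general learners it is at least $1/2$, already with four leaves. In (3), the root predicate and the confidence term are paid $s/2$ times, whereas (1) pays them once. We show that this is unavoidable. Finally, Section 6 shows that cross codes account, up to lower order terms and a term depending only on depth, for every leafwise bound whose complexity term is read from the tree.

## 2 Model and Preliminaries

Let $S$ be a sequence of $m$ independent examples from a distribution $D$ on $\mathcal X\times\{0,1\}$. Following [MM00], $\forall^\delta S$ means "with probability at least $1-\delta$ over $S$". Let $\mathcal H$ be a class of predicates with a prefix-free code, so that $\sum_{B\in\mathcal H}2^{-|B|}\le1$. The class is countable but may have infinite VC dimension. The tree $\mathtt{IF}(B,U,U')$ applies $U$ when $B=1$ and $U'$ otherwise. We write $\epsilon(T)$ and $\hat\epsilon(T)$ for the true and empirical error rates.

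A *path* is a sequence $A=((B_1,a_1),\dots,(B_d,a_d))$ of predicates and truth values. We also write $A$ for the set of instances satisfying all these conditions, and $S_A$ for the subsequence of $S$ in that set. A node $v$ of a tree $T$ has a path $A_v$, a depth $d_v$, a subtree $T_v$ and a sample $S_v=S_{A_v}$. The true and empirical error rates of $T_v$ conditional on $A_v$ are $\epsilon_v$ and $\hat\epsilon_v$. Statements about $\hat\epsilon_v$ apply only when $S_v$ is nonempty.

A *root fragment* $R$ is a set of nodes that contains the root and is closed under taking parents and siblings. The paths to its leaves $L(R)$ partition $\mathcal X$.

A *compositional learner* is a rule that maps each pair $(A,S_A)$ to a label or a predicate. A label makes the node a leaf. A predicate splits the node, and the rule is then applied to both children. We assume that this recursion terminates, and we write $G(A,S_A)$ for the tree that it grows from $A$. The *output* is the tree grown from the empty path.

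The rule may know $m$ and $\delta$ and may use unlimited lookahead. Randomized rules are covered by fixing their coins. Examples include greedy induction with a local stopping rule, bottom-up pruning as in [KM98], and minimization of an additive objective by dynamic programming.

Let $\mathrm{kl}(q\|p)$ be the relative entropy between Bernoulli distributions. We use two standard estimates.

**Lemma 1** *Let $X$ be binomial with parameters $n,p$, and let $Y=n\,\mathrm{kl}(X/n\|p)$, with $Y=0$ if $n=0$. For $0<\eta<1$ we have $\mathrm E\,e^{(1-\eta)Y}\le2/\eta$.*

**Proof:** The two Chernoff bounds give $\Pr[Y>t]\le2e^{-t}$. Hence the expectation is at most $1+2(1-\eta)\int_0^\infty e^{-\eta t}dt\le2/\eta$. $\square$

For a finite partition $\Pi$ of $\mathcal X\times\{0,1\}$, let $p_C$ and $\hat p_C$ be the true and empirical probabilities of a cell $C$, and put

$$I(\Pi)=m\sum_{C\in\Pi}\hat p_C\ln(\hat p_C/p_C).$$

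The next lemma uses the same logarithmic inequality as [MGG19].

**Lemma 2** *Suppose that $I(\Pi)\le\Lambda$, that $f$ is constant on the cells of $\Pi$, and that $|f|\le c$. With $V=\sum_{z\in S}f(z)^2$ we have*

$$\Bigl|m\,\mathrm Ef-\sum_{z\in S}f(z)\Bigr|\le\sqrt{2V\Lambda}+c\Lambda.$$

**Proof:** For $0<\lambda<1/c$, Jensen's inequality gives

$$\sum_{C:\hat p_C>0}\hat p_C\ln\frac{(1-\lambda f(C))\,p_C}{\hat p_C}\le\ln(1-\lambda\mathrm Ef)\le-\lambda\mathrm Ef.$$

Thus $\lambda m\mathrm Ef\le\Lambda-\sum_{z\in S}\ln(1-\lambda f(z))$. For $|u|<1$ we have $-\ln(1-u)\le u+u^2/(2(1-|u|))$. Setting $1/\lambda=c+t$ gives

$$m\mathrm Ef-\sum_{z\in S}f(z)\le(c+t)\Lambda+\frac V{2t}.$$

Take the infimum over $t>0$, and repeat the argument for $-f$. $\square$

## 3 Main Theorem

A *history* is a sequence $h_i=(B_1,a_1,G_1,\dots,B_i,a_i,G_i)$, in which each step of a path is followed by a tree. A *move* is either "step $(B,a)$" or "stop with the tree $U$". A *cross code* $Q$ assigns to each history $h$ nonnegative weights $Q(\cdot\mid h)$ on the moves, with sum at most 1. It is fixed before the sample is drawn.

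Let $v$ be a node of $T$ at depth $d$. Its $i$th *side tree* $G_i$ is the subtree of $T$ on the branch not taken at step $i$ of $A_v$. The path and its side trees define histories $h_0,\dots,h_d$. The *cross length* of $v$, in nats, is

$$\ell(T,v)=\sum_{i=1}^{d}\ln\frac1{Q(B_i,a_i\mid h_{i-1})}+\ln\frac1{Q(T_v\mid h_d)}.$$

We pay for the path and for $T_v$, and after each step we are shown the subtree on the other side at no cost.

**Theorem 3** *Fix a compositional learner, a cross code and $\eta\in(0,1)$. For each node $v$ of the output $T$ put*

$$\Lambda_v=\frac{\ell(T,v)+(2d_v+1)\ln(2/\eta)+\ln(1/\delta)}{1-\eta}.$$

*Then $\forall^\delta S$, every node $v$ satisfies*

$$|\epsilon_v-\hat\epsilon_v|\le\sqrt{\frac{\Lambda_v}{2|S_v|}},\tag{4}$$

*and the tree satisfies*

$$|\epsilon(T)-\hat\epsilon(T)|\le\min_R\ \frac1m\sum_{v\in L(R)}\left(\sqrt{\frac{|S_v|\Lambda_v}2}+\frac{\Lambda_v}2\right).\tag{5}$$

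We make four observations before turning to the proof.

First, a cross code may ignore the side trees. The codes of [MM00] then give $\ell(T,v)=(|A_v|+|T_v|)\ln2$. For the trees that they call reasonably pruned, (5) recovers their bound up to a constant factor. For any cross code, their bottom-up recursion finds the best $R$, because each term of (5) depends only on its node.

Second, the improvement can be arbitrarily large. The standard example of replication is $\mathtt{IF}(B_1,\mathtt{IF}(B_2,1,U),U)$, which computes $(B_1\wedge B_2)\vee U$. Each copy of $U$ lies in a side tree of the other. Use a cross code that can copy a subtree of a side tree, at a constant cost for each edge between it and the current node. The root fragment with three leaves gives the bound

$$O\left(\sqrt{(1+|B_1|+|B_2|+\ln(1/\delta))/m}\right),$$

which does not depend on $U$.

Third, the subtrees need not be equal. It is enough that they share predicates, as in the following precise form of (2).

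**Corollary 4** *Fix a compositional learner and $\eta\in(0,1)$. Then $\forall^\delta S$ the following holds. Suppose that the output $T=\mathtt{IF}(B,U,U')$ has $s$ leaves and $k$ distinct predicates. Let $b_1$ be the total code length of the distinct predicates that occur in exactly one of $U,U'$. Then*

$$|\epsilon(T)-\hat\epsilon(T)|\le\sqrt{\frac{\Sigma}{2m}}+\frac\Sigma{2m},\qquad\Sigma=\frac{(2|B|+b_1)\ln2+s\ln(16k)+6\ln\frac2\eta+2\ln\frac1\delta}{1-\eta}.$$

**Proof:** Give the first step $(B,a)$ weight $2^{-|B|-1}$. Then stop, and describe the subtree in preorder. Two bits say whether a node is a 0-leaf, a 1-leaf, an old predicate or a new predicate. A predicate is old if it occurs in the side tree or earlier in this subtree. Old predicates get uniform weights and so cost at most $\ln k$. New predicates are written in their own code.

The cross lengths of the two children of the root sum to at most $(2|B|+b_1)\ln2+s\ln(16k)$. Apply (5) to these two nodes and use the Cauchy–Schwarz inequality. $\square$

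Fourth, compositionality is essential. Suppose that there are infinitely many features, and that the features and the label are independent fair bits. Almost surely some feature $B$ agrees with all the training labels. For a fixed $B_0$, a general learner can output

$$\mathtt{IF}(B_0,\mathtt{IF}(B,1,0),\mathtt{IF}(B,1,0)).$$

This tree has $b_1=0$, training error 0 and true error $1/2$, for every $m$.

## 4 Proof of Main Theorem

We cannot simply condition on the data outside a node, because the path to that node was chosen using all the data. Instead we consider a random walk that chooses its path without looking ahead.

Let $A$ be any path of length $d$, not necessarily a path of the output. Let $A_i$ consist of its first $i$ steps, and let $A_i'$ be $A_i$ with the last truth value reversed. Define histories $h_i$ using the trees $G_i=G(A'_i,S_{A'_i})$. For any tree $U$ put

$$Q_S(A,U)=Q(U\mid h_d)\prod_{i=1}^dQ(B_i,a_i\mid h_{i-1}).$$

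If $v$ is a node of the output and $A=A_v$, then these $G_i$ are exactly the side trees of $v$. Therefore

$$Q_S(A_v,T_v)=e^{-\ell(T,v)}.\tag{6}$$

This is where compositionality is used.

Let $\Pi(A,U)$ be the partition whose cells are the sets $A_i'\times\{y\}$, for $1\le i\le d$ and $y\in\{0,1\}$, together with the examples in $A$ that $U$ classifies correctly and the examples in $A$ that it misclassifies.

**Lemma 5** *$\forall^\delta S$, for every path $A$, of any length $d$, and every tree $U$,*

$$(1-\eta)\,I(\Pi(A,U))\le\ln\frac1{Q_S(A,U)}+(2d+1)\ln\frac2\eta+\ln\frac1\delta.$$

**Proof:** A walker starts at the empty path with all examples hidden. At each stage it draws a move from $Q(\cdot\mid h)$, where $h$ is its current history. With any leftover probability it quits.

If it draws a step $(B,a)$, it makes three observations in order:

1. It learns which hidden examples have $B(x)\ne a$.
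2. It learns the labels of those examples.
3. It uncovers those examples completely.

It can now compute the new side tree and extend its history. If instead it draws "stop with $U$", it learns how many hidden examples $U$ misclassifies, and halts.

By induction, when the walker is at $A_i$, the hidden examples are independent with law $D(\cdot\mid A_i)$, conditional on everything that it has seen and drawn. Thus the count in observation 1, the number of positive labels in observation 2, and the final error count are each binomial conditional on the past.

Give the walker an initial capital of 1. When it observes one of these counts $X$, with parameters $n,p$, multiply its capital by

$$(\eta/2)\exp\bigl((1-\eta)\,n\,\mathrm{kl}(X/n\|p)\bigr).$$

By Lemma 1 the capital is a nonnegative supermartingale. Count the final capital as zero if the walker quits or never stops. By Fatou's lemma its expectation is at most 1.

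Given $S$, the walker stops at $A$ with $U$ with probability $Q_S(A,U)$. It has then observed $2d+1$ counts. By the chain rule for relative entropy, the corresponding terms $n\,\mathrm{kl}(X/n\|p)$ sum to $I(\Pi(A,U))$. Hence

$$\mathrm E_S\sum_{A,U}Q_S(A,U)\,(\eta/2)^{2d+1}\,e^{(1-\eta)I(\Pi(A,U))}\le1,$$

where $d$ is the length of $A$. By Markov's inequality, $\forall^\delta S$ the sum is at most $1/\delta$, and so is each of its terms. $\square$

**Proof of Theorem 3:** By Lemma 5 and (6), $\forall^\delta S$ we have $I(\Pi(A_v,T_v))\le\Lambda_v$ for all $v$. The terms in the chain rule are nonnegative, and the last is $|S_v|\,\mathrm{kl}(\hat\epsilon_v\|\epsilon_v)$. Pinsker's inequality gives (4).

For (5), put

$$f_v(x,y)=\mathbf 1[x\in A_v]\left(\mathbf 1[T(x)\ne y]-\tfrac12\right).$$

This function is constant on the cells of $\Pi(A_v,T_v)$. Lemma 2, with $c=1/2$ and $V=|S_v|/4$, gives

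$$\Bigl|m\mathrm Ef_v-\sum_{z\in S}f_v(z)\Bigr|\le\sqrt{|S_v|\Lambda_v/2}+\Lambda_v/2.$$

For any root fragment, $\sum_{v\in L(R)}f_v$ is the error indicator of $T$ minus a constant. Summing over $v$ proves (5). $\square$

The same event gives two extensions. Omitting the $\frac12$ from $f_v$ yields $m\epsilon(T)\le\sum_{v\in L(R)}(e_v+\sqrt{2e_v\Lambda_v}+\Lambda_v)$, where $e_v$ counts the training errors below $v$. Also, since Lemma 5 covers every $U$, the theorem holds simultaneously for all prunings of the output, provided that side trees are read from the unpruned tree. The pruning may therefore be chosen globally, for example by cross-validation.

## 5 Trees with repeated predicates

The predicate at a node is *repeated* if it also labels another node that is neither an ancestor nor a descendant. Let $\mathcal T(s,d,b)$ be the set of trees with at most $s$ leaves and depth at most $d$, in which the unrepeated predicates on each path have total code length at most $b$. The root predicate is always unrepeated. The repeated predicates are unrestricted.

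**Theorem 6** *Fix a compositional learner and $\eta\in(0,1)$. Then $\forall^\delta S$, for all $s\ge2$, $d$ and $b$ such that the output $T$ lies in $\mathcal T(s,d,b)$,*

$$|\epsilon(T)-\hat\epsilon(T)|\le\sqrt{\frac{s\Lambda}{4m}}+\frac{s\Lambda}{4m},\qquad\Lambda=\frac{b\ln2+d\ln(24s/\eta^2)+\ln(12/(\eta\delta))}{1-\eta}.$$

**Proof:** Use the cross code that gives weight $1/3$ to each of the following:

- Stop with a uniformly chosen leaf label.
- Step with a uniform truth value and a predicate of weight $2^{-|B|}$.
- Step with a uniform truth value and a predicate chosen uniformly from those in the side trees seen so far, if there are any.

Every node incomparable with a node $u$ lies in a side tree of $u$. So a repeated predicate is already available when it must be described, among fewer than $s$ candidates. Every leaf $v$ therefore has

$$\ell(T,v)\le b\ln2+d\ln(6s)+\ln6.$$

On the event of Lemma 5 this gives $I(\Pi(A_v,T_v))\le\Lambda$.

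Mark one leaf in each pair of sibling leaves. If $T$ is a single leaf, mark it. At most $s/2$ leaves are marked. Every unmarked leaf has a marked leaf below its parent, and so is a side tree of that marked leaf. Assign it to one such marked leaf, and assign each marked leaf to itself.

For a marked leaf $v$, add the functions $f_w$ of Section 4 over the leaves $w$ assigned to $v$. The sum is constant on the cells of $\Pi(A_v,T_v)$. If $n_v$ examples reach these leaves, Lemma 2 bounds its deviation by $\sqrt{n_v\Lambda/2}+\Lambda/2$. Now sum over the marked leaves, using $\sum n_v=m$ and Cauchy–Schwarz. $\square$

It may seem wasteful to charge the root predicate once for every pair of leaves. The next theorem shows that a learner can use its freedom at the root that many times. A node with $M$ predicates to choose from can look for one under which its two children happen to choose the *same* predicate, even though each child is itself searching among about $M$ candidates. Each child uses its search in the same way. The freedom to search is thus duplicated at every level, with only a constant factor lost in $M$.

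**Theorem 7** *Let $m\ge1$, $K\ge2$, $b\ge1$ and $q\ge t\ge0$ be integers, and let $0<\delta\le1/4$. Put*

$$s=2K+t+2q+2,\qquad M=\frac{2^{b-1}q!}{(q-t)!},\qquad\Lambda_0=\ln\frac{M}{11s^2\delta},$$

*and suppose that $\Lambda_0\ge1/2$. There are a predicate class with a code, a distribution, and a compositional learner such that, with probability greater than $\delta$, the output $T$ lies in $\mathcal T(s,\ t+2+\log_2s,\ b)$ and*

$$\epsilon(T)-\hat\epsilon(T)\ge\sqrt{\frac{K\Lambda_0}{2m}}-\sqrt{\frac K{4m}}-\frac{10K\Lambda_0}m.$$

We need two facts about the standard normal tail $\bar\Phi$. Integrating the density over $[z,z+1]$ gives

$$\bar\Phi(z)\ge e^{-(z+1)^2/2}/\sqrt{2\pi}\qquad(z\ge0).\tag{7}$$

Tusnády's lemma [BM89] states that the monotone coupling of a binomial $(n,1/2)$ variable $X$ with a standard normal $Z$ satisfies $|X-n/2-Z\sqrt n/2|\le1+Z^2/8$. By monotonicity,

$$\Pr\left[X\ge n/2+z\sqrt n/2-1-z^2/8\right]\ge\bar\Phi(z).\tag{8}$$

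**Proof of Theorem 7:** Put $z=\sqrt{2\Lambda_0}-1$ and $p=\bar\Phi(z)$. By (7), $Mp/s^2\ge4\delta$.

*The shape.* Let $E$ be the binary tree with $K$ leaves in which every node divides its leaves as evenly as possible. Its height is $\lceil\log_2K\rceil\le\log_2s$. Let $K_u$ be the number of leaves below $u$, and let $u0,u1$ be the children of $u$. Put $r(u)=K_{u1}/K_u\in[1/3,2/3]$ at internal nodes and $r(u)=1/2$ at leaves.

The predicates are Boolean features. There are $2^{b-1}$ *root features*, $q$ *dictionary features*, a feature $e$, and countably many further features defined below. The root features receive the code words of length $b$ that begin with 0. All other code words begin with 1.

An *option* is a root feature followed by a sequence of $t$ distinct dictionary features. There are $M$ options. The intended output tests the features of an option in order, continuing along the 0-branch each time. The rest of the tree is as follows.

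- The 1-branch of the root leads to a test of $e$, followed on both sides by a fixed balanced tree whose internal nodes carry the $q$ dictionary features.
- The other $t$ 1-branches lead to leaves.
- The last 0-branch leads to a copy of $E$ whose root tests $e$. Every other node of $E$, including each leaf of $E$, tests the same feature as its sibling. Below a leaf of $E$, the prediction is the value of the feature just tested.

Leaves outside the copy of $E$ take their majority label. Such a tree has $s$ leaves and depth at most $t+2+\log_2s$, and every predicate except the root's is repeated.

*The distribution.* The label is a fair bit independent of the instance, so every tree has true error $1/2$. With probability $1/(8\sqrt m)$ an instance is *exceptional*, and its root and dictionary features are independent fair bits. Otherwise those features are all 0. Independently, $e$ equals 1 with probability $r(u)$ for $u$ the root of $E$.

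The remaining features form disjoint infinite sequences called *pools*, generated from the top of $E$ downward. For each option there is a pool serving the two children of the root of $E$. For each other internal node $u$, and each feature $w$ in a pool serving $u$, there is a new pool serving $u0$ and $u1$. Given the features generated earlier, the members of this pool are independent, and each equals 1 with probability $r(ua)$, where $a$ is the value of $w$. The pools at the top are generated in the same way with $w=e$. When $K$ is a power of two, all pool features are simply independent fair bits.

*The learner.* A node reads its position and its pool from its path. A non-root node $u$ of $E$, reached by $n$ examples, chooses the first *acceptable* feature in its pool. Acceptability is defined from the bottom up.

- If $u$ is a leaf of $E$, then $w$ is acceptable if it agrees with the label on at least $n/2+z\sqrt n/2-1-z^2/8$ examples.
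- Otherwise $w$ is acceptable if, after splitting on $w$, each child $ua$ receives at least $nK_{ua}/K_u-2\sqrt n$ examples and both children choose the same feature.

An option *succeeds* if the two children of the root of $E$ choose the same feature under that option. The root of the output, and each of the next $t$ nodes, chooses the first feature that extends its path toward a successful option. A node with no available choice becomes a leaf. Each decision depends only on the path and on the examples reaching the node, so the learner is compositional. If some option succeeds, the output has the intended form.

*The probability of success.* Consider a non-root node $u$ of height $h$ in $E$, with a fixed path. Condition on the labels and on the features generated before its pool. The acceptability of $w$ depends only on $w$ and the pools descending from $(u,w)$, evaluated on the examples reaching $u$. These events are therefore independent, with a common probability. We claim that this probability is at least $4^{-h}p$.

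For $h=0$ this is (8). For $h>0$, Chebyshev's inequality shows that $w$ meets the size requirement with probability at least $15/16$. Condition also on the values of $w$. The children receive disjoint sets of examples, so the indices that they choose are independent geometric variables. By induction their parameters $p_0,p_1$ are at least $4^{-(h-1)}p$. The indices coincide with probability

$$\frac{p_0p_1}{p_0+p_1-p_0p_1}\ge\frac12\min(p_0,p_1).$$

Since $15/32\ge1/4$, the claim follows.

The same calculation shows that, conditional on the labels and all features outside the pools, each option succeeds with probability at least $p/s^2$. Different options use different pools and so succeed independently.

Let $\mathcal E$ be the event that at most $\sqrt m$ examples are exceptional and that the number with $e=1$ is within $\sqrt m$ of its mean. The Markov and Chebyshev inequalities give $\Pr[\mathcal E]\ge5/8$. Hence $\mathcal E$ holds and some option succeeds with probability at least

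$$\tfrac58\left(1-e^{-Mp/s^2}\right)\ge\tfrac58\left(1-e^{-4\delta}\right)>\delta.$$

*The over-fitting.* On this event let $n_u$ count the examples reaching node $u$ of $E$, except that we put $n_u=m$ at its root. For every child $ua$, with $\rho=K_{ua}/K_u$, we have $n_{ua}\ge\rho n_u-2\sqrt{n_u}$. Therefore

$$\sqrt{n_{ua}}\ge\sqrt{\rho n_u}-2/\sqrt\rho\ge\sqrt{\rho n_u}-2\sqrt3.$$

Since $19\sqrt{2/3}+2\sqrt3<19$, induction gives $\sqrt{n_u}\ge\sqrt{mK_u/K}-19$.

The majority leaves classify at least half of their examples correctly. Summing the acceptability condition over the $K$ leaves of $E$ gives

$$m(\epsilon(T)-\hat\epsilon(T))\ge\frac z2\sqrt{Km}-K\left(\frac{19z}2+1+\frac{z^2}8\right).$$

The last bracket is at most $5(z+1)^2=10\Lambda_0$, which proves the theorem. $\square$

Let $g^*(m,s,d,b,\delta)$ be the infimum of the numbers $g$ such that, for every predicate class, code, distribution and compositional learner,

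$$\Pr\left[T\in\mathcal T(s,d,b)\ \text{ and }\ \epsilon(T)-\hat\epsilon(T)>g\right]\le\delta.$$

**Corollary 8** *Let $b\ge1$ be an integer, let $\delta\le1/4$, and put $L=b\ln2+d\ln s+\ln(1/\delta)$. Along any sequence of parameters with $s\to\infty$, $\ln s=o(d)$, $d=o(s)$ and $sL=o(m)$,*

$$g^*(m,s,d,b,\delta)=(1+o(1))\sqrt{\frac{sL}{4m}}.$$

**Proof:** For the upper bound take $\eta=1/\ln s$ in Theorem 6. For the lower bound apply Theorem 7 with

$$t=\lfloor d-2-\log_2s\rfloor,\qquad q=t+\lceil s/\ln s\rceil,\qquad K=\lfloor(s-t)/2\rfloor-q-1.$$

The resulting tree lies in $\mathcal T(s,d,b)$, and $K=(1-o(1))s/2$. We also have $2^{b-1}(s/\ln s)^t\le M\le2^bs^d$, so $\Lambda_0=(1-o(1))L$. $\square$

## 6 A converse

We now ask whether compositionality offers anything beyond cross codes. We consider leafwise bounds of the form (4) whose numerator depends only on the tree and the leaf. A bound that holds whatever the predicates mean must hold when they are the coordinates of $\{0,1\}^{\mathbb N}$, so we take this predicate class. Call a tree *reduced* if no predicate occurs twice on a path.

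**Theorem 9** *Let $0<\delta\le1/2$, and let $c(T,v)\ge0$ be defined for every reduced tree $T$ and leaf $v$. Suppose that for every $D$, every $m$, and every compositional learner with reduced output $T$,*

$$\forall^\delta S\quad\forall\text{ leaves }v\qquad\epsilon_v\le\hat\epsilon_v+\sqrt{\frac{c(T,v)}{2|S_v|}}.\tag{9}$$

*Then there is a cross code such that, for every reduced $T$ and leaf $v$,*

$$\ell(T,v)+\ln(1/\delta)\le c(T,v)+\sqrt{2c(T,v)}+d_v\ln(4d_v)+4.$$

Here $0\ln0=0$. With $\eta$ small, (4) therefore reproduces any such bound, including its leading constant, whenever $c(T,v)$ is large compared with $1+d_v\ln(4d_v)$.

The proof combines the usual argument for the tightness of Occam bounds [Lan05], color-coding [AYZ95], and the recursion known in sequential prediction as the contextual Shtarkov sum [LAR24].

**Proof:** Fix a *type* $\tau$, consisting of a depth $d$, truth values $a_1,\dots,a_d$ and a label $y$. A history $h_d$ with these truth values determines a tree $T$ with a distinguished leaf $v$ labeled $y$. Put $V(h_d)=\bar\Phi(\sqrt{2c(T,v)})$ if $T$ is reduced, and $V(h_d)=0$ otherwise. For $i<d$ define

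$$V(h_i)=\sum_B\ \sup_G\ V(h_i,B,a_{i+1},G).$$

We claim that, with $0^0=1$,

$$V(h_0)\le2\delta d^d.\tag{10}$$

Suppose not. Truncate the sums and choose trees that nearly attain the suprema. This gives a finite set $F$ of paths of type $\tau$, and a side tree for each nonempty prefix of a path in $F$, such that the resulting values $V(h_d)$ sum to more than $2\delta d^d$. Discard the paths of value zero. Each remaining path $A$ has distinct predicates and determines a reduced tree. Let $c_A$ be the value of $c$ at the leaf $A$ of that tree.

Color the predicates independently and uniformly with $1,\dots,d$. Keep a path if its $i$th predicate has color $i$ for every $i$. Each path is kept with probability $d^{-d}$. So for some coloring the set $F'$ of kept paths satisfies

$$\sum_{A\in F'}\bar\Phi(\sqrt{2c_A})>2\delta.$$

For $d=0$ no coloring is needed.

Let the features be independent, and let a feature of color $i$ equal $a_i$ with probability $\theta$. Let the label be an independent fair bit. Each path in $F'$ has probability $\theta^d$, and two distinct paths intersect with probability at most $\theta^{d+1}$. Let $\hat\epsilon_A$ be the error rate of the label $y$ on $S_A$, and put

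$$Z_A=2\sqrt{|S_A|}\left(\tfrac12-\hat\epsilon_A\right).$$

As $m\to\infty$, these variables converge jointly to a centered Gaussian vector with unit variances and correlations in $[0,\theta]$. Call $A$ *bad* if $Z_A>\sqrt{2c_A}$. Letting $m\to\infty$ and then $\theta\to0$, the probability that some path is bad tends to

$$1-\prod_{A\in F'}\left(1-\bar\Phi(\sqrt{2c_A})\right)>1-e^{-2\delta}>\delta.$$

Now define a learner. At a proper prefix of a path in $F'$, it chooses a predicate that continues toward a bad path if there is one, and toward any member of $F'$ otherwise. On each branch leaving the path it builds the prescribed side tree. At the end of the path it outputs $y$. Whether $A$ is bad depends only on $S_A$, so this learner is compositional. Its output is reduced, and it violates the inequality in (9) whenever a bad path exists. This contradiction proves (10).

Since $V$ does not increase as a history is extended, all its values are finite. Define a cross code $Q_\tau$ by

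$$Q_\tau(B,a_{i+1}\mid h_i)=\frac{\sup_GV(h_i,B,a_{i+1},G)}{V(h_i)}\qquad(i<d),$$

with $0/0=0$. At depth $d$ it stops with the label $y$, and all other moves have weight zero. Along any history of type $\tau$, telescoping shows that the product of the weights is at least $V(h_d)/V(h_0)$.

Give each type of depth $d$ the prior weight $\pi_\tau=4^{-d-1}$. These weights sum to 1. Let $Q(\cdot\mid h)$ be the average of the $Q_\tau(\cdot\mid h)$, weighted by $\pi_\tau$ times the product of the weights that $Q_\tau$ gave to the steps in $h$. Then $Q$ is a cross code, and its product along any sequence of moves is the $\pi$-average of the products of the $Q_\tau$. By (10),

$$e^{-\ell(T,v)}\ge\frac{\bar\Phi(\sqrt{2c(T,v)})}{8\delta\,(4d_v)^{d_v}}.$$

Taking logarithms and using (7) proves the theorem. $\square$

The proof also locates the difference between the two kinds of learner. A general learner can choose its side trees after choosing the whole path. The same argument then bounds

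$$\sum_{B_1}\cdots\sum_{B_d}\ \sup_{G_1}\cdots\sup_{G_d}V(h_d),$$

which is an ordinary Kraft inequality for paths, as used in Lemma 4 of [MM00]. For compositional learners the sums and suprema alternate.

## 7 Conclusions

Compositionality by itself limits over-fitting. The branches of a compositionally built tree can serve as priors for one another, which gives bounds that do not charge for the descriptions of repeated predicates or subtrees. The resulting worst-case bound has the optimal leading constant, and cross codes essentially exhaust the leafwise bounds that can be read from the tree.

The converse does not cover complexity terms that also inspect the sample. The learner in our lower bound relies on deep lookahead, and we do not know whether greedy impurity-based learners can reuse their freedom at the root in the same way.
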